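# EXPONENTIAL SIZE IS NEEDED TO LOWER THE EXACT PENALTY THRESHOLD SUBSTANTIALLY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mangasarian gave a threshold for the penalty parameter above which every minimizer of the 1-norm exact penalty function solves the associated convex program. We ask whether another penalty term of the same slope can have a much smaller threshold. We consider all terms built from affine functions by the composition rule of convex analysis, using arbitrary convex operations with up to $cn$ arguments. Here $n$ is the number of variables and $c>0$ is an absolute constant. We construct systems of fewer than $n$ linear inequalities, with arbitrarily large threshold, for which a term of length $T\le 2^{cn}$ improves on Mangasarian's value by at most a factor $O(\log T)$. Terms of polynomial length therefore gain at most $O(\log n)$. The exponential order is best possible, since a term of length at most $2^{3n+2}$ removes all dependence on the constraints. A corresponding bound holds for big-M methods with nested artificial variables.

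AMS (MOS) Subject Classifications: 90C25, 90C05, 68Q17

Key Words: Exact penalty functions, convex programming, error bounds, big-M method, lower bounds

## 1. Introduction

We study the linearly constrained program

$$(1.1)\qquad \text{minimize } f(x)\quad\text{subject to}\quad x\in S:=\{x\in R^n\mid Ax\le b\}$$

where $A$ is $m\times n$, $S$ is nonempty, and $f$ is a differentiable convex function on $R^n$ with

$$(1.2)\qquad 0<\beta:=\sup_{x\in S}\|\nabla f(x)\|_1<\infty .$$

The exact penalty thresholds of Zangwill [19] and of Han and Mangasarian [8] refer to a solution of (1.1). Mangasarian [16, Theorem 3.1] found one that depends on $f$ only through $\beta$. For (1.1) his theorem says that every minimizer of $f(x)+\alpha\, e(Ax-b)_+$ is a solution when $\alpha>\beta\mu$. Here $e$ is a vector of ones and

$$(1.3)\qquad \mu:=\sup_{w,x,I}\{\|w_I\|_\infty \mid x\in S,\ A_Ix=b_I,\ w_I>0,\ \|w_IA_I\|_1=1,\ \text{rows of }A_I\text{ lin. indep.}\}.$$

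The number $\mu$ is an error bound constant in the sense of Hoffman [11], and it can be arbitrarily large. Much is known about such constants for a given system [17]. However, $\mu$ depends on how $S$ is described. One may hope to reduce it by reweighting the constraints, adding redundant linear or nonlinear ones, or combining the residuals differently. The purpose of this work is to determine how much can be gained in this way.

Call a convex function $\varphi:R^n\to R$ a *penalty term* if it vanishes on $S$ and is positive elsewhere. Multiplying $\varphi$ by a constant only rescales $\alpha$, so we fix the scale. In analogy with (1.2), put

$$L(\varphi):=\sup\{\|y\|_1\mid y\in\partial\varphi(x),\ x\in S\},$$

and call $\varphi$ *normalized* if $L(\varphi)\le1$. The *threshold* $\tau(\varphi)$ is the infimum of the numbers $\tau\ge 0$ such that, for every $f$ as above and every $\alpha>\tau\beta$, each minimizer of $f+\alpha\varphi$ solves (1.1). After normalization, Mangasarian's term has threshold at most

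$$(1.4)\qquad \alpha^*:=\mu\, L\big(e(Ax-b)_+\big).$$

The distance to $S$ is a normalized term with threshold at most 1 (compare [5, Proposition 2.4.3]), but evaluating it is itself a constrained problem. We therefore consider terms given by explicit formulas.

A *convex expression* is a list $u_1,\dots,u_s$ of functions on $R^n$, and it represents its last entry. Each entry is either an arbitrary affine function or has the form

$$(1.5)\qquad u(x)=h(u_{i_1}(x),\dots,u_{i_j}(x)),\qquad 1\le j\le r,$$

with earlier entries as arguments. Here $h:R^j\to R\cup\{+\infty\}$ is any convex function that is nondecreasing in each argument occupied by a nonaffine function. The argument vector must lie in the interior of the domain of $h$ for all $x$. We call $s$ the *size* and $r$ the *arity*. Writing out every repeated subexpression gives a tree, whose number of nodes $T$ is the *length*. We may assume $s\le T$, and we have $\log_2 (2T)\le s\log_2(r+1)$.

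Rule (1.5) is that of disciplined convex programming [7], with an unrestricted library of operations. It yields weighted sums, maxima and $p$-norms of the residuals of linear, convex quadratic and second-order cone constraints. It also yields input convex neural networks [1].

Theorem 3.1 gives systems on which every normalized penalty term of size at most $2^{cn}$ and arity at most $cn$ satisfies

$$\tau(\varphi)\ge \frac{c\,\alpha^*}{\log_2(2T)} .$$

For a fixed $n$, the value $\alpha^*$ of these systems can be made as large as we please. Table 1 summarizes the results.

| Normalized penalty term | Length | Threshold |
|---|---|---|
| Multiple of $e(Ax-b)_+$ [16] | $O(n)$ | at most $\alpha^*$ |
| Any expression of arity at most $cn$ | polynomial in $n$ | $\Omega(\alpha^*/\log n)$ |
| Any expression of arity at most $cn$ | at most $2^{cn}$ | $\Omega(\alpha^*/n)$ |
| Distance to $S$, with arity 2 | at most $2^{3n+2}$ | at most 1 |

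Table 1: Thresholds for the systems (2.1).

The closest earlier lower bounds concern circuits. Those of Jerrum and Snir [12] and of Jukna and Seiwert [13] cover exact and approximate computation with sums and maxima or minima. Hertrich and Loho [9] bound the size of input convex maxout networks by extension complexity. That method cannot give our result, because the distance to $S$ is the value of a linear program with $O(n)$ constraints. Hertrich and Stargalla [10] go beyond extension complexity for circuits that use sums, maxima and positive scalar multiples. They treat the exact computation of optimal bipartite matchings and directed spanning trees, with bounds exponential in the square root of the number of variables.

Our bound is exponential in the number of variables and admits arbitrary convex operations of linear arity. It also survives approximation within any prescribed factor (Corollary 3.7). The example adapts the labeling, or lifting, constructions of monotone complexity [18,6]. Other borrowed tools are credited where they are used.

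We close with notation. Scalar products are written $xy$, and $x_+$ has components $\max\{x_i,0\}$. The unit ball of the $p$-norm is $B_p$, and $\operatorname{dist}(x,S)$ is the distance in the $\infty$-norm. The letter $\omega$ denotes a vector in $\{-1,1\}^d$, and $E$ denotes the average over all such vectors.

## 2. Thresholds Without a Limit on the Size of the Penalty Term

This section records what a long expression can achieve. It then introduces the systems on which short expressions fail.

**2.1 Proposition** (Distance as a convex expression) The function $\operatorname{dist}(x,S)$ is a convex expression of arity 2 and length at most $2^{m+2n+2}$. If $K\ge1$ and $\varphi$ is a convex function with

$$\operatorname{dist}(x,S)/K\le\varphi(x)\le\operatorname{dist}(x,S)\quad\text{for all }x,$$

then $\varphi$ is a normalized penalty term and $\tau(\varphi)\le K$.

**Proof** By linear programming duality, $\operatorname{dist}(x,S)$ is the maximum of $w(Ax-b)$ subject to

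$$wA=y^1-y^2,\qquad ey^1+ey^2+t=1,\qquad (w,y^1,y^2,t)\ge0 .$$

The maximum is attained at a vertex, and a vertex is determined by its support. So the distance is a maximum of at most $2^{m+2n+1}$ affine functions, which proves the first claim.

If $x'\in S$ and $y\in\partial\varphi(x')$, then $y(x-x')\le\|x-x'\|_\infty$ for all $x$. Hence $L(\varphi)\le1$. If $x\notin S$, $x'$ is a nearest point of $S$, and $\alpha>K\beta$, then

$$f(x)+\alpha\varphi(x)\ge f(x')+(\alpha/K-\beta)\|x-x'\|_\infty>f(x').$$

Thus every minimizer of $f+\alpha\varphi$ is feasible, and so solves (1.1). □

Fix the constants

$$\gamma:=1/240,\qquad \eta:=\gamma/8,\qquad q:=2160 .$$

For every sufficiently large even $N$ there is a 3-regular graph on $N$ vertices in which at least $|X|/6$ edges leave each vertex set $X$ with $|X|\le N/2$ [3]. Fix such a graph and orient its edges arbitrarily. We call $1,\dots,q$ *labels*.

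Define a matrix $V$ with $d:=3qN/2$ rows and $m:=q^3N$ columns. A row $(k,l)$ consists of an edge $k$ and a label $l$. A column $(v,a)$ consists of a vertex $v$ and an assignment $a$ of labels to its three edges. Set

$$V_{(k,l),(v,a)}:=\begin{cases}1&\text{if $v$ is the tail of $k$ and }a_k=l,\\-1&\text{if $v$ is the head of $k$ and }a_k=l,\\0&\text{otherwise.}\end{cases}$$

For $0<\varepsilon\le1/N$ and $n:=d+m$, our system is

$$(2.1)\qquad Ax:=V^T\theta+\varepsilon\xi\le0,\qquad x=(\theta,\xi)\in R^d\times R^m .$$

Each inequality has four nonzero coefficients, $(0,-e)$ is a Slater point, and $n/N$ is constant.

A *labeling* $\sigma$ assigns a label $\sigma(k)$ to every edge $k$. Let $\chi_\sigma\in R^m$ be the 0-1 vector indicating the $N$ columns $(v,a)$ in which $a$ agrees with $\sigma$. Then $V\chi_\sigma=0$.

**2.2 Proposition** For the system (2.1), $\mu=1/(\varepsilon N)$ and

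$$(2.2)\qquad 3/\varepsilon\le\alpha^*\le4q^3/\varepsilon .$$

**Proof** The rows of $A$ are independent and all are active at 0. Hence $\mu$ is the maximum of $\|w\|_\infty$ over $w\ge0$ with $\|Vw\|_1+\varepsilon\|w\|_1=1$.

For such a $w$ put $\bar w_v:=\sum_a w_{(v,a)}$. If the edge $k$ runs from $v$ to $v'$, then $\bar w_v-\bar w_{v'}=\sum_l(Vw)_{(k,l)}$. Since the graph is connected,

$$\|w\|_\infty\le\max_v\bar w_v\le\|w\|_1/N+\|Vw\|_1\le1/(\varepsilon N).$$

Equality holds for $w=\chi_\sigma/(\varepsilon N)$.

Next, $L(e(Ax)_+)$ is the maximum of $\|Vw\|_1+\varepsilon\|w\|_1$ over $0\le w\le e$, which is at most $4m$. It is at least $3N$, as we see by selecting at each vertex the column that labels outgoing edges 1 and incoming edges 2. This gives (2.2). □

We shall test penalty terms on the objectives

$$(2.3)\qquad f_\sigma(x):=\psi(x)-\frac{\chi_\sigma\xi}{N},\qquad \psi(x):=\max_{\|y\|_1\le2}\Big(yx-\tfrac12\|y\|_2^2\Big).$$

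The maximizer in (2.3) is unique. So $\psi$ is convex and differentiable, with $\|\nabla\psi\|_1\le2$ and $\nabla\psi(0)=0$. Also $\psi(x)>0=\psi(0)$ for $x\ne0$, and $\psi(x)\ge2\|x\|_\infty-2$. It follows that $f_\sigma$ is coercive and has $1\le\beta\le3$. On $S$ we have $\varepsilon\chi_\sigma\xi=\chi_\sigma Ax\le0$. Therefore $0$ is the unique minimizer of $f_\sigma$ on $S$.

## 3. Thresholds With a Limit on the Size of the Penalty Term

We now state the main result. The distance has an expression of length $2^{O(n)}$ by Proposition 2.1, and it is also a single operation of arity $n$. So the limits on size and on arity below are both best possible apart from the value of $c$.

**3.1 Theorem** (Lower bound for convex expressions) There is an absolute constant $c\in(0,1)$ such that the following holds for all sufficiently large even $N$ and all $0<\varepsilon\le1/N$. Let $\varphi$ be a normalized penalty term for (2.1), given by a convex expression of size at most $2^{cn}$, arity at most $cn$ and length $T$. Then for all but a fraction $2^{-cn}$ of the labelings $\sigma$, and for every $\alpha$ with

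$$0\le\alpha\le\frac{3c\,\alpha^*}{\log_2(2T)},$$

the function $f_\sigma+\alpha\varphi$ has a minimizer and all its minimizers are infeasible. In particular,

$$(3.1)\qquad \tau(\varphi)\ge\frac{c\,\alpha^*}{\log_2(2T)} .$$

The proof follows a subgradient of $\varphi$ at 0 through the tree of the expression. Each part of the tree contributes to this subgradient. For most labelings we show that a single node contributes on few vertices of the graph, while a larger part contributes almost equally on most vertices. Repeated halving of the tree then shows that the total is small.

We need four lemmas. Throughout, $\varphi$ is a normalized penalty term for (2.1) with size $s$, arity at most $r$, where $r\ge2$, and tree $\mathcal T$. The subtree rooted at a node $p$ is $\mathcal T_p$, the function at $p$ is $u_p$, and $o$ is the root.

Project $\partial u_p(0)$ onto the $\xi$-coordinates. Let $\nu_p\in R^m$ be the vector of coordinatewise minima of this projection, and let $Z_p\subset R^m_+$ be the projection translated by $-\nu_p$. A similar translation is used for maxout networks in [9, Proposition 3.2]. These objects depend only on the list entry at $p$.

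Since $\varphi$ vanishes on $S$, each $y\in\partial\varphi(0)$ satisfies $yx\le0$ on $S$. By the Farkas lemma, $y=(Vz/\varepsilon,z)$ for some $z\ge0$. Also $0\in\partial\varphi(0)$ and $L(\varphi)\le1$. Hence

$$(3.2)\qquad \nu_o=0,\qquad \|Vz\|_1\le\varepsilon\quad\text{for all }z\in Z_o .$$

**3.2 Lemma** For each $z\in Z_o$ there are vectors $\zeta_p\ge0$ and numbers $w_p\ge0$, $p\in\mathcal T$, such that $z=\sum_p\zeta_p$, $w_o=1$ and

$$(3.3)\qquad \zeta_p+\sum_{i\text{ child of }p}w_iZ_i\subset w_pZ_p .$$

Moreover $\zeta_p$ lies in the span of $\nu_p$ and the vectors $\nu_i$ of the children of $p$. If $w_p=0$, all weights in $\mathcal T_p$ vanish.

**Proof** At a leaf, $Z_p=\{0\}$ and we take $\zeta_p=0$. At a node of the form (1.5), let $\Lambda$ be the subdifferential of $h$ at the argument vector for $x=0$. For $\lambda\in\Lambda$ we have $\lambda_i\ge0$ unless $u_i$ is affine. The chain rule gives

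$$\partial u_p(0)=\bigcup_{\lambda\in\Lambda}\sum_i\lambda_i\,\partial u_i(0).$$

Indeed, both sides are compact convex sets with support function $x\mapsto\max_{\lambda\in\Lambda}\sum_i\lambda_iu_i'(0;x)$. Since $Z_i=\{0\}$ for affine $u_i$, it follows that

$$Z_p=\bigcup_{\lambda\in\Lambda}\Big(\pi(\lambda)+\sum_i(\lambda_i)_+Z_i\Big),\qquad \pi(\lambda):=\sum_i\lambda_i\nu_i-\nu_p .$$

Any given coordinate vanishes at some point of each $Z_i$, and $Z_p\subset R^m_+$. Hence $\pi(\lambda)\ge0$.

Start from $z_o:=z$ and work down the tree. Given $z_p\in Z_p$, write $z_p=\pi(\lambda)+\sum_i(\lambda_i)_+z_i$ with $z_i\in Z_i$. Set $\zeta_p:=w_p\pi(\lambda)$ and $w_i:=w_p(\lambda_i)_+$. Then (3.3) holds. Summing the identities $w_pz_p=\zeta_p+\sum_iw_iz_i$ over the tree gives $z=\sum_p\zeta_p$. □

Given such a decomposition, define

$$H_p(\omega):=\max_{z'\in Z_p}\omega Vz',\qquad \delta_p(\omega):=w_pH_p(\omega)-\sum_{i\text{ child of }p}w_iH_i(\omega)-\omega V\zeta_p .$$

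By (3.3), $\delta_p\ge0$. For a set $U$ of nodes put

$$\zeta(U):=\sum_{p\in U}\zeta_p,\qquad \delta(U):=\sum_{p\in U}E\delta_p .$$

The sum over the whole tree telescopes, so (3.2) gives

$$(3.4)\qquad \delta(\mathcal T)=EH_o\le\varepsilon .$$

A *forest* is either $\mathcal T$ itself or a union of subtrees rooted at children of one node. A *context* is a set $\mathcal T_p\setminus\mathcal T_{p'}$, where $p'$ is a proper descendant of $p$. A *piece* is a nonempty forest or a context. The next lemma is a version of the tree splitting used to balance formulas [4].

**3.3 Lemma** Every piece $U$ is a disjoint union of at most two single nodes and at most seven pieces, each of these pieces having at most $|U|/2$ nodes.

**Proof** Put $t:=|U|$ and discard empty parts throughout. We first split any forest with at most $t$ nodes into at most one node and five pieces of the required size.

Suppose all its trees have at most $t/2$ nodes. If the total exceeds $t/2$, list the trees and locate the one at which the running total first exceeds $t/2$. That tree, those before it, and those after it form three forests of at most $t/2$ nodes.

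Otherwise one tree $\mathcal T_i$ has more than $t/2$ nodes. Take a deepest node $p$ in it with $|\mathcal T_p|>t/2$. The parts are the forest of the other trees, the context $\mathcal T_i\setminus\mathcal T_p$, the node $p$, and the forest below $p$. The last is split in three as above.

Now let $U=\mathcal T_p\setminus\mathcal T_{p'}$. Let $p''$ be the last node on the path from $p$ to $p'$ with $|\mathcal T_{p''}\setminus\mathcal T_{p'}|>t/2$, and let $i$ be the next node on the path. The contexts $\mathcal T_p\setminus\mathcal T_{p''}$ and $\mathcal T_i\setminus\mathcal T_{p'}$ have at most $t/2$ nodes. What remains is $p''$ and the forest at its other children, which we split as above. □

We use the following form of Talagrand's minoration for Bernoulli processes [14, Theorem 4.15]. It also follows from [2, Theorem 1.1] and Sudakov's inequality.

*There is an absolute constant $C_0$ such that, for every $t>0$, each bounded set $Q\subset R^d$ with $0\in Q$ and $E\sup_{Y\in Q}\omega Y\le2$ can be covered by at most $2^{C_0/t^2}$ translates of $C_0B_1+tB_2$.*

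Take $t^2=C_0/(\eta N)$ and use $B_2\subset\sqrt d\,B_1$. Then such a set $Q$ is covered by at most $2^{\eta N}$ translates of $C_1B_1$, where

$$C_1:=C_0+\sqrt{3qC_0/(2\eta)} .$$

Let $W$ be the matrix of absolute values of the entries of $V$.

**3.4 Lemma** There is a family $\mathcal H$ of at most $4s^28^r2^{\eta N}$ subspaces of $R^d$, each of dimension at most $r+1$, that depends only on the expression and has the following properties for every decomposition in Lemma 3.2.

(i) For each node $p$, the vector $W\zeta_p$ lies in a member of $\mathcal H$.

(ii) For each piece $U$, some vector $Y$ in a member of $\mathcal H$ satisfies $\|V\zeta(U)-Y\|_1\le C_1\delta(U)$.

**Proof** By Lemma 3.2, $s$ subspaces suffice for (i).

For (ii), define a *template* to be a list of at most $r$ pairs $(y_j,F_j)$, where $y_j\in R^d$ and $F_j$ is a nonnegative function of $\omega$. We construct at most $3s^2$ templates, independent of the decomposition, such that each piece $U$ satisfies

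$$(3.5)\qquad 0\le\sum_{p\in U}\delta_p(\omega)=\sum_jt_jF_j(\omega)-\omega\big(V\zeta(U)-y\big)\quad\text{for all }\omega$$

for one of the templates, some $t_j\ge0$, and some $y$ in the span of its vectors $y_j$.

For each list entry fix $y_p\in VZ_p$ and put $F_p(\omega):=H_p(\omega)-\omega y_p\ge0$. For a forest with set of roots $I$, the sum in (3.5) is $\sum_{i\in I}w_iH_i(\omega)-\omega V\zeta(U)$. Take the pairs $(y_i,F_i)$ of all children of the common parent, with $t_i=w_i$ on $I$ and $t_i=0$ elsewhere, and with $y=\sum_{i\in I}w_iy_i$. For $U=\mathcal T$ take the single pair $(y_o,F_o)$. This uses at most $s+1$ templates.

For a context $\mathcal T_p\setminus\mathcal T_{p'}$, the sum is

$$(3.6)\qquad w_pH_p(\omega)-w_{p'}H_{p'}(\omega)-\omega V\zeta(U)\ge0 .$$

If $F_{p'}\equiv0$, use the pairs $(y_p,F_p)$ and $(y_{p'},0)$, with coefficients $w_p$ and 0 and with $y=w_py_p-w_{p'}y_{p'}$.

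Otherwise $EH_{p'}>0$. The polyhedron

$$\{(w,y')\in R\times R^d\mid H_p(\omega)-wH_{p'}(\omega)-\omega y'\ge0\text{ for all }\omega\}$$

contains $(0,y_p)$, and on it $w\le EH_p/EH_{p'}$. Let $(w^*,y^*)$ maximize $w$ over it, and put

$$F^*(\omega):=H_p(\omega)-w^*H_{p'}(\omega)-\omega y^*\ge0 .$$

The number $t:=w_pw^*-w_{p'}$ is nonnegative. This follows from (3.6) if $w_p>0$, and from Lemma 3.2 if $w_p=0$. Since

$$w_pH_p-w_{p'}H_{p'}=w_pF^*+tF_{p'}+\omega(w_py^*+ty_{p'}),$$

the pairs $(y^*,F^*)$ and $(y_{p'},F_{p'})$ give (3.5). In both cases the template depends only on two list entries, so contexts use at most $s^2$ templates.

Averaging (3.5) gives $\sum_jt_jEF_j=\delta(U)$. If $\delta(U)=0$, then (3.5) forces $V\zeta(U)=y$. Otherwise put

$$n_j:=\Big\lceil \frac{r\,t_jEF_j}{\delta(U)}\Big\rceil,\qquad F:=\sum_{j:\,EF_j>0}\frac{n_j}{r}\,\frac{F_j}{EF_j}.$$

Then $\sum_jn_j\le2r$ and $EF\le2$. By (3.5),

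$$\frac{V\zeta(U)-y}{\delta(U)}\in Q_F:=\{Y\mid\omega Y\le F(\omega)\text{ for all }\omega\}.$$

For each template there are at most $\binom{3r}{r}\le8^r$ nonnegative integer vectors $(n_j)$ with sum at most $2r$. Cover each resulting set $Q_F$ by at most $2^{\eta N}$ translates of $C_1B_1$. For each center $Y_0$, put the span of $Y_0$ and the template vectors into $\mathcal H$. Then (ii) holds with $Y=y+\delta(U)Y_0$ for a suitable center. The number of subspaces is at most $s+3s^28^r2^{\eta N}$. □

For $Y\in R^d$ and a labeling $\sigma$, let

$$J(Y,\sigma):=\{k\mid |Y_{(k,\sigma(k))}|>|Y_{(k,l)}|\text{ for all }l\ne\sigma(k)\}.$$

Call $\sigma$ *good* if $|J(Y,\sigma)|<\gamma N$ for every vector $Y$ in every member of $\mathcal H$.

**3.5 Lemma** There is an absolute constant $c_0>0$ such that, if $s\le2^{c_0N}$ and $2\le r\le c_0N$, then all but a fraction $2^{-\gamma N/2}$ of the labelings are good.

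**Proof** Fix $Y$ and choose $\sigma$ uniformly at random. The edges belong to $J(Y,\sigma)$ independently, each with probability at most $1/q$. With $j:=\lceil\gamma N\rceil$,

$$\Pr\big(|J(Y,\sigma)|\ge\gamma N\big)\le\binom{3N/2}{j}q^{-j}\le\Big(\frac{9}{2\gamma q}\Big)^j\le2^{-\gamma N}.$$

The set $J(Y,\sigma)$ depends on $Y$ only through the signs of the linear forms $Y_{(k,l)}\pm Y_{(k,l')}$, $l<l'$. There are at most $B:=2q^2N$ of these forms. By the standard count of faces of a hyperplane arrangement (see [15, Chapter 6]), the number of their sign vectors on a space of dimension at most $r+1\le B$ is at most

$$\sum_{i\le r+1}2^i\binom Bi\le\Big(\frac{6B}{r+1}\Big)^{r+1}.$$

With $\rho:=(r+1)/N\le2c_0$ we have

$$4\cdot8^r\Big(\frac{6B}{r+1}\Big)^{r+1}\le(96q^2/\rho)^{\rho N}.$$

This is at most $2^{\eta N}$ if $c_0$ is small enough. We also take $c_0\le\eta$. Then there are at most $2^{4\eta N}=2^{\gamma N/2}$ pairs of a subspace and a sign vector, and the union bound completes the proof. □

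**Proof of Theorem 3.1** Choose $c\in(0,1)$ so that

$$cn\le c_0N,\qquad cn\le\gamma N/2,\qquad 12q^3c<\gamma/C_1 .$$

Take $r:=\lfloor c_0N\rfloor$, which is at least 2 for large $N$. By Lemma 3.5 it suffices to treat a good labeling $\sigma$.

The function $f_\sigma+\alpha\varphi$ is coercive and so has a minimizer. Suppose one of its minimizers is feasible. That point minimizes $f_\sigma$ on $S$ and hence equals 0. Therefore $(0,\chi_\sigma/N)\in\alpha\,\partial\varphi(0)$, so that $\alpha>0$ and

$$z:=\chi_\sigma/(\alpha N)\in Z_o .$$

Apply Lemma 3.2 to $z$. The $\zeta_p$ are nonnegative and sum to $z$, so they vanish outside the support of $\chi_\sigma$. We regard any nonnegative vector $\zeta$ with this property as a vector $(\zeta^v)$ indexed by the $N$ vertices. For an edge $k$ from $v$ to $v'$,

$$(3.7)\qquad (V\zeta)_{(k,\sigma(k))}=\zeta^v-\zeta^{v'},\qquad (W\zeta)_{(k,\sigma(k))}=\zeta^v+\zeta^{v'},$$

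and all other entries of $V\zeta$ and $W\zeta$ vanish.

Let $\operatorname{lo}(\zeta)$ be the least $t\ge0$ exceeded by at most $N/2$ of the numbers $\zeta^v$. Let $\operatorname{hi}(\zeta)$ be the least $t\ge0$ exceeded by at most $N/20$ of them.

(Single nodes) By (3.7), $J(W\zeta_p,\sigma)$ consists of all edges that meet the support of $\zeta_p$. Their number is at least the size of that support. By Lemma 3.4(i) and goodness it is less than $\gamma N\le N/20$. Hence

$$(3.8)\qquad \operatorname{hi}(\zeta_p)=0 .$$

(Pieces) Let $U$ be a piece, put $\zeta:=\zeta(U)$, and take $Y$ from Lemma 3.4(ii). Let $k\notin J(Y,\sigma)$ be an edge from $v$ to $v'$. Some label $l\ne\sigma(k)$ has $|Y_{(k,l)}|\ge|Y_{(k,\sigma(k))}|$, and $(V\zeta)_{(k,l)}=0$. Thus

$$|\zeta^v-\zeta^{v'}|\le|(V\zeta-Y)_{(k,\sigma(k))}|+|(V\zeta-Y)_{(k,l)}| .$$

So the sum of $|\zeta^v-\zeta^{v'}|$ over the edges outside $J(Y,\sigma)$ is at most $C_1\delta(U)$.

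For $\operatorname{lo}(\zeta)\le t<\operatorname{hi}(\zeta)$, the set $\{v\mid\zeta^v>t\}$ has between $N/20$ and $N/2$ vertices. At least $N/120=2\gamma N$ edges leave it, and at least $\gamma N$ of these lie outside $J(Y,\sigma)$. Integration over $t$ gives

$$(3.9)\qquad \operatorname{hi}(\zeta(U))\le\operatorname{lo}(\zeta(U))+\frac{C_1}{\gamma N}\,\delta(U).$$

(Induction) We show by induction on $|U|$ that every piece satisfies

$$(3.10)\qquad \operatorname{hi}(\zeta(U))\le\frac{C_1}{\gamma N}\,\delta(U)\log_2(2|U|).$$

For $|U|=1$ this follows from (3.8). Otherwise split $U$ by Lemma 3.3 into at most nine parts $U_j$. At all but $9N/20<N/2$ vertices, $\zeta(U)$ is at most $\sum_j\operatorname{hi}(\zeta(U_j))$. By (3.8), the induction hypothesis, and the additivity and nonnegativity of $\delta$,

$$\operatorname{lo}(\zeta(U))\le\sum_j\operatorname{hi}(\zeta(U_j))\le\frac{C_1}{\gamma N}\,\delta(U)\log_2|U| .$$

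Together with (3.9) this proves (3.10).

Finally take $U=\mathcal T$. Since $\operatorname{hi}(z)=1/(\alpha N)$, relations (3.10), (3.4) and (2.2) give

$$\alpha\ge\frac{\gamma}{C_1\varepsilon\log_2(2T)}>\frac{3c\,\alpha^*}{\log_2(2T)} .$$

So no minimizer is feasible in the stated range of $\alpha$. Inequality (3.1) follows because $\beta\le3$ for $f_\sigma$. □

The first corollary shows that Mangasarian's threshold gains little from a new linear description of the feasible set.

**3.6 Corollary** Let $N$ and $\varepsilon$ be as in Theorem 3.1. Let $\hat Ax\le\hat b$ be any system of $\hat m\le2^{cn}/3$ inequalities with the same solutions as (2.1). Then its value (1.4) is at least $c\,\alpha^*/\log_2(6\hat m)$.

**Proof** Divide $e(\hat Ax-\hat b)_+$ by its slope $L$. The result is a normalized term with an expression of arity 2 and length less than $3\hat m$. By [16, Theorem 3.1] its threshold is at most the value (1.4) of the new system. Now apply (3.1). □

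The second corollary places no restriction on length.

**3.7 Corollary** Let $N$ be as in Theorem 3.1, let $K\ge1$ be arbitrary, and take $0<\varepsilon\le c\,4^{-n}/K$ in (2.1). Then no convex expression $\varphi$ of size at most $2^{cn}$ and arity at most $cn$ satisfies

$$\operatorname{dist}(x,S)/K\le\varphi(x)\le\operatorname{dist}(x,S)\quad\text{for all }x.$$

**Proof** Such a function would be a normalized penalty term with $\tau(\varphi)\le K$, by Proposition 2.1. But $\log_2(2T)\le n2^n\le4^n$, so (3.1) and (2.2) give $\tau(\varphi)\ge3K$. □

These results are asymptotic, and we have not tried to obtain a useful value of $c$. We do not know whether the logarithm in (3.1) is needed. The slopes of $f$ and $\varphi$ are measured in the fixed norms of [16]. Linear changes of variables inside $\varphi$ are covered, since the affine entries are arbitrary, but a change of norm adapted to $A$ is not. Nor do the bounds cover nonconvex penalty terms, or terms evaluated by a general algorithm.

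## 4. An Application: Big-M Methods with Nested Artificial Variables

Mangasarian [16, Section 4] obtained valid values of $M$ for the big-M method by identifying it with an exact penalty problem. The attraction of the method is that every $x$ extends at once to a feasible point. This property is shared by the more general formulation

$$(4.1)\qquad \min_{x,z}\ f(x)+Mz_K\quad\text{s.t.}\quad z_{k(i)}\ge a^ix-b_i+\sum_{j<k(i)}G_{ij}z_j,\quad i=1,\dots,\hat m,$$

where $G_{ij}\ge0$ and each of $z_1,\dots,z_K$ appears on the left of some constraint. We say that (4.1) has $D$ *layers* if the artificial variables can be arranged in $D$ groups so that the constraints for each variable involve only variables of earlier groups. The usual method has two layers, one for the residuals and one for their sum.

For each $x$, taking maxima in order produces the least feasible $z$. Let $\varphi(x)$ be its last component. We say that (4.1) is a *normalized formulation* of $S$ if $\varphi$ is a normalized penalty term.

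**4.1 Corollary** Let $N$ and $\varepsilon$ be as in Theorem 3.1. Let (4.1) be a normalized formulation of (2.1) with $D$ layers and $2\hat m^2\le2^{cn}$, and let

$$0<M\le\frac{c\,\alpha^*}{D\log_2(2\hat m)} .$$

Then for all but a fraction $2^{-cn}$ of the objectives $f_\sigma$, problem (4.1) is solvable and every solution has $x\notin S$.

**Proof** We have $K\le\hat m$. Each right-hand side is formed from one affine function by at most $\hat m-1$ operations $(u,u')\mapsto u+G_{ij}u'$. At most $\hat m$ binary maxima are needed in all. So $\varphi$ has arity 2 and size at most $2\hat m^2$.

Each layer multiplies the largest length by at most $2\hat m^2$. Hence $T\le(2\hat m^2)^D$ and $\log_2(2T)\le2D\log_2(2\hat m)$. The $x$-parts of the solutions of (4.1) are exactly the minimizers of $f+M\varphi$, so Theorem 3.1 applies. □

For the usual method, once normalized, every $M>3\alpha^*$ is sufficient for all the objectives $f_\sigma$. Thus a formulation with polynomially many constraints and a bounded number of layers gains at most a factor $O(\log n)$.

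The triangular form of (4.1) is essential. The constraints $Ay\le b$ and $-ze\le x-y\le ze$ represent the distance to $S$ with only $m+2n$ inequalities, and for them every $M>\beta$ suffices. But a feasible point of this formulation contains a feasible point of (1.1), which is what the big-M method is meant to do without.

## References

1. B. Amos, L. Xu and J. Z. Kolter: "Input convex neural networks", Proceedings of the 34th International Conference on Machine Learning, 2017, 146-155.

2. W. Bednorz and R. Latała: "On the boundedness of Bernoulli processes", Annals of Mathematics 180, 2014, 1167-1203.

3. B. Bollobás: "The isoperimetric number of random regular graphs", European Journal of Combinatorics 9, 1988, 241-244.

4. R. P. Brent: "The parallel evaluation of general arithmetic expressions", Journal of the ACM 21, 1974, 201-206.

5. F. H. Clarke: "Optimization and nonsmooth analysis", John Wiley, New York, 1983.

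6. M. Göös, P. Kamath, R. Robere and D. Sokolov: "Adventures in monotone complexity and TFNP", Innovations in Theoretical Computer Science, 2019, Article 38.

7. M. Grant, S. Boyd and Y. Ye: "Disciplined convex programming", in Global Optimization: From Theory to Implementation, Springer, 2006, 155-210.

8. S.-P. Han and O. L. Mangasarian: "Exact penalty functions in nonlinear programming", Mathematical Programming 17, 1979, 251-269.

9. C. Hertrich and G. Loho: "Neural networks and (virtual) extended formulations", arXiv:2411.03006.

10. C. Hertrich and M. Stargalla: "Tropical circuits with scalar multiplication gates", arXiv:2607.11540, 2026.

11. A. J. Hoffman: "On approximate solutions of systems of linear inequalities", Journal of Research of the National Bureau of Standards 49, 1952, 263-265.

12. M. Jerrum and M. Snir: "Some exact complexity results for straight-line computations over semirings", Journal of the ACM 29, 1982, 874-897.

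13. S. Jukna and H. Seiwert: "Approximation limitations of pure dynamic programming", SIAM Journal on Computing 49, 2020, 170-205.

14. M. Ledoux and M. Talagrand: "Probability in Banach spaces", Springer, Berlin, 1991.

15. J. Matoušek: "Lectures on discrete geometry", Springer, New York, 2002.

16. O. L. Mangasarian: "Sufficiency of exact penalty minimization", University of Wisconsin, Madison, Computer Sciences Technical Report #508, 1983, revised 1984.

17. J. Peña, J. C. Vera and L. F. Zuluaga: "New characterizations of Hoffman constants for systems of linear constraints", Mathematical Programming 187, 2021, 79-109.

18. R. Raz and P. McKenzie: "Separation of the monotone NC hierarchy", Combinatorica 19, 1999, 403-435.

19. W. Zangwill: "Non-linear programming via penalty functions", Management Science 13, 1967, 344-358.
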